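# A Short Proof of the Sample Complexity Bounds for Learning Ising Model Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model can be reconstructed from single steps of Glauber dynamics started at uniformly random configurations. Dutt, Lokhov, Vuffray and Misra bounded the number of such steps needed by the regularized interaction screening and pseudo-likelihood estimators. We give a self-contained proof of their theorem in about one page, with the same estimators and penalties and with smaller constants. Both estimators are treated at once, using one Chernoff bound and one second-order Taylor expansion.

## 1. Introduction

The Ising model is the basic graphical model for binary variables with pairwise interactions. Its graph can be recovered from data by solving one convex program per node, with either the pseudo-likelihood loss (Ravikumar et al., 2010) or the interaction screening loss (Vuffray et al., 2016). With equilibrium samples, every method needs in the worst case a number of observations exponential in $\beta d$, where $\beta$ is the largest coupling and $d$ the largest degree (Santhanam & Wainwright, 2012).

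Dutt et al. (2021) studied the *M-regime*, in which each observation is one Glauber update of a uniformly random configuration. They introduced dynamic versions of the two estimators, D-RPLE and D-RISE. Their main theorem states that these recover an $n$-node graph from, respectively, $e^{4\beta d}\ln n$ and $e^{2\beta d}\ln n$ updates per node, up to a factor $\mathrm{poly}(d)\max(1,\alpha^{-2})$, where $\alpha$ is the weakest coupling. The proof follows the restricted strong convexity framework of Negahban et al. (2009). It treats the two losses separately and uses five propositions and eleven lemmas.

We know of no other proof of this theorem. The closest later result is due to Gaitonde & Mossel (2023), who extend the uniform convergence analysis of Wu et al. (2019). They show that constrained logistic regression needs $O((\beta d)^2)\,e^{O(\beta\sqrt d)}\alpha^{-4}\ln n$ updates per node. Their exponent is better, but their result does not contain the theorem. It concerns a different estimator, has $\alpha^{-4}$ in place of $\alpha^{-2}$, and does not cover interaction screening.

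Here we prove the full theorem directly. The first step is to shrink the estimation error into the unit $\ell_1$ ball. On that ball, Taylor's formula gives enough curvature for both losses, and the penalty outweighs all sampling errors. One quadratic inequality then bounds the error and shows that no shrinking took place.

The individual devices are known. Shrinking a convex estimator into an $\ell_1$ ball in order to use local curvature is the convexity argument of van de Geer (2007, Lemma 4.2 and Theorem 3.1). Loh & Wainwright (2015) absorb a squared $\ell_1$ error term into the penalty, for estimators with an explicit $\ell_1$ constraint. The two moment identities for the gradient, and the entrywise control of the empirical correlations, come from Vuffray et al. (2016) and Dutt et al. (2021). Our contribution is to combine these so that the rest of the earlier analysis can be dropped. All of them are proved below.

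Section 2 fixes the setting, and Section 3 states the theorem and compares the two proofs. Section 4 gives two further uses of the argument, and Section 5 concludes. The complete proof of the theorem is in Appendix S1.

## 2. Problem statement

### 2.1 Ising model

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with maximum degree $d\ge1$, and let $\partial i$ be the set of neighbors of $i$. The symmetric couplings satisfy $\alpha\le|J^\star_{ij}|\le\beta$ on edges, where $\alpha>0$, and vanish on non-edges. As in the theorem of Dutt et al., the magnetic fields are zero. Section 4.1 removes this assumption.

### 2.2 Glauber dynamics with multi-start

We observe $m$ independent triples $(\underline\sigma^0,\underline\sigma^1,I)$. The configuration $\underline\sigma^0$ is uniform on $\{-1,+1\}^n$, and the node $I$ is uniform on $V$ and independent of $\underline\sigma^0$. Given $I=i$, only spin $i$ is redrawn, with law

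$$
p(\sigma^1_i\mid\underline\sigma^0)=\frac{e^{\sigma_i^1h}}{2\cosh h},\qquad h=\sum_{j\ne i}J^\star_{ij}\sigma^0_j,\qquad |h|\le\beta d. \tag{1}
$$

Let $m_i$ be the number of samples with $I=i$. All probabilities below are conditional on the list of updated nodes. Thus $m_i$ is fixed, and the samples at node $i$ are i.i.d. with uniform $\underline\sigma^0$.

### 2.3 The model selection problem

Given $\delta\in(0,1)$, the goal is to compute estimates $\hat J_{ij}$ for which

$$
\hat E=\{(i,j):|\hat J_{ij}|\ge\alpha/2\}
$$

equals $E$ with probability at least $1-\delta$. It suffices that every coupling be estimated with error less than $\alpha/2$. One may then use the estimate from either endpoint, or the average of the two.

## 3. Learning Ising models from dynamics

### 3.1 Learning algorithms

Fix a node $i$. Put $z_j=\sigma^1_i\sigma^0_j$ for $j\neq i$, and write $\langle\cdot\rangle$ for the average over the $m_i$ samples at $i$. Each estimator takes $\hat{\underline J}_i$ to be a minimizer over $\theta\in\mathbb R^{n-1}$ of

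$$
F(\theta)=\langle f_a(\theta\cdot z)\rangle+\lambda\|\theta\|_1, \tag{2}
$$

where the index $a\in\{1,2\}$ selects the loss:

$$
\textbf{D-RISE: } f_1(s)=e^{-s},\qquad\qquad \textbf{D-RPLE: } f_2(s)=-\ln(1+\tanh s).
$$

Minimizers exist because both losses are bounded below. We use exactly the penalties of Dutt et al.:

$$
\lambda=4\sqrt a\,\eta,\qquad \eta=\sqrt{L/m_i},\qquad L=\ln(3n^3/\delta). \tag{3}
$$

**Theorem 1** (Structure learning in the M-regime; Dutt et al., 2021). *We have $\hat E=E$ with probability at least $1-\delta$, provided that every node $i$ satisfies*

i) *D-RPLE:* $\;m_i\ge 2^{17}d^2\max(1,\alpha^{-2})\,e^{4\beta d}\ln(3n^3/\delta)$,

ii) *D-RISE:* $\;m_i\ge 2^{13}d^2\max(1,\alpha^{-2})\,e^{2\beta d}\ln(3n^3/\delta)$.

Appendix S1 also proves the two more precise statements in the supplement of Dutt et al. These are an $\ell_2$ error bound, and Theorem 1 with $d\max(d,\alpha^{-2})$ in place of $d^2\max(1,\alpha^{-2})$.

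### 3.2 Comparison with the original analysis

Write $\Delta$ for the estimation error. The original proof works on an $\ell_2$ ball intersected with a cone. Working on the unit $\ell_1$ ball changes the steps as follows.

| Step | Dutt et al. (2021) | This paper |
|---|---|---|
| Curvature | A special global inequality for each loss | Taylor's formula and $f_a''(s)\ge e^{-a\lvert s\rvert}$ |
| Error in the empirical correlations | Restricted strong convexity on the cone $\lVert\Delta\rVert_1\le4\sqrt d\lVert\Delta\rVert_2$ | Absorbed by the penalty, as $\lVert\Delta\rVert_1^2\le\lVert\Delta\rVert_1$ |
| Error bound | An imported theorem on M-estimators, and a radius chosen for each loss | One quadratic inequality |
| Concentration | Three estimates, from Bernstein's and Hoeffding's inequalities | One Chernoff bound, proved directly |

## 4. Applications

Neither result of this section is used in Appendix S1.

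### 4.1 Estimating magnetic fields

Dutt et al. analyze the objective (2), but their main text also defines the estimators with an unpenalized field $H_i$. Our proof covers that version too. Suppose the local field $h$ in (1) includes a term $H_i^\star$ with $|H^\star_i|\le H$. Then the theorems of Appendix S1 hold with $\beta d+H$ in place of $\beta d$ in the exponents, and $d+1$ in place of $d$ elsewhere (Appendix S2.1).

For $H=0$ this multiplies our sample bounds by at most $4$. The sample sizes in the structure learning theorem of Dutt et al. therefore suffice whether or not a field is fitted.

### 4.2 Removing the degree from the exponent

Under uniform starts, the local field is typically far below its maximum $\beta d$. This is the source of the exponent $\beta\sqrt d$ of Gaitonde & Mossel (2023). Keeping the actual local field in our Taylor expansion removes $d$ from the exponent for D-RPLE, at the cost of a larger polynomial factor. Appendix S2.2 shows that, with zero fields and the penalty (3), D-RPLE gives $\hat E=E$ with probability at least $1-\delta$ as soon as

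$$
m_i\ge2^{17}d^5\max(d,\alpha^{-2})\,e^{8\beta}\ln(3n^3/\delta)\qquad\text{for all } i. \tag{4}
$$

## 5. Conclusions and future work

The M-regime guarantees rest on three facts: the gradient at the true couplings is centered, the initial spins are uncorrelated, and the loss is curved on a unit $\ell_1$ ball around the true couplings. We leave open whether D-RISE satisfies a bound like (4). Its gradient terms can be as large as $e^{\beta d}$, so our Chernoff bound does not apply at that sample size.

---

## S1. Joint analysis of D-RISE and D-RPLE

Recall that $a=1$ for D-RISE and $a=2$ for D-RPLE. Set $K_a=32\sqrt a\,e^a$, so that $K_1^2<2^{13}$ and $K_2^2<2^{17}$.

**Theorem 2** (Error bound). *If $m_i>K_a^2\,d^2e^{2a\beta d}L$ for all $i$, then with probability at least $1-\delta$, at every node $i$, every minimizer of (2) satisfies*

$$
\|\hat{\underline J}_i-\underline J_i^\star\|_2\le\tfrac12K_a\sqrt d\;e^{a\beta d}\sqrt{L/m_i}.
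$$

**Theorem 3** (Structure learning). *If $m_i>K_a^2\,d\max(d,\alpha^{-2})\,e^{2a\beta d}L$ for all $i$, then $\hat E=E$ with probability at least $1-\delta$.*

**Remark.** These statements imply Theorems 2 and 3 of Dutt et al., which have the same form. Their constants are shown in parentheses.

| Constant | D-RISE | D-RPLE |
|---|---|---|
| Sample size in Theorem 2 | $2^{13}$ ($2^{14}$) | $2^{17}$ ($2^{17}$) |
| Error in Theorem 2 | $44$ ($240$) | $168$ ($240\sqrt2$) |
| Sample size in Theorem 3 | $2^{13}$ ($2^{18}$) | $2^{17}$ ($2^{19}$) |

### S1.1 Proof of the error bound

Fix $i$ and write $\theta^\star=\underline J^\star_i$. Differentiating $f_1(s)=e^{-s}$ and $f_2(s)=\ln\cosh s-s$, and using $\cosh s\le e^{|s|}$, we get

$$
f_a'(s)=-e^{-s}(\cosh s)^{1-a},\qquad f_a''(s)\ge e^{-a|s|}. \tag{S1}
$$

In particular $F$ is convex. The only probabilistic input is the following proposition, proved in Section S1.3.

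**Proposition 1.** *If $\eta\,e^{\beta d}\le1$, then with probability at least $1-\delta/n$, for all $j$ and all $k\ne j$,*

$$
|\langle f_a'(\theta^\star\cdot z)\,z_j\rangle|\le2\eta,\qquad|\langle z_jz_k\rangle|\le2\eta. \tag{S2}
$$

*Proof of Theorem 2.* Let $\kappa=\frac12e^{-a(\beta d+1)}$. By (3), the hypothesis on $m_i$ says that

$$
4\lambda d/\kappa=K_a\,d\,e^{a\beta d}\,\eta<1. \tag{S3}
$$

So Proposition 1 applies, and with probability at least $1-\delta$ the bounds (S2) hold at every node. Assume that they do.

Take any $\hat\theta$ with $F(\hat\theta)\le F(\theta^\star)$, and shrink its error into the unit $\ell_1$ ball:

$$
\Delta=\frac{\hat\theta-\theta^\star}{\max(1,\|\hat\theta-\theta^\star\|_1)}.
$$

By convexity, $F(\theta^\star+\Delta)\le F(\theta^\star)$.

Every sample has $|\theta^\star\cdot z|\le\beta d$ and $|\Delta\cdot z|\le1$, and $f_a''(s)\ge2\kappa$ for $|s|\le\beta d+1$. Taylor's formula, followed by (S2) and $z_j^2=1$, gives

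$$
\begin{aligned}
\langle f_a((\theta^\star+\Delta)\cdot z)\rangle-\langle f_a(\theta^\star\cdot z)\rangle
&\ge\langle f_a'(\theta^\star\cdot z)\,\Delta\cdot z\rangle+\kappa\langle(\Delta\cdot z)^2\rangle\\
&\ge-2\eta\|\Delta\|_1+\kappa\|\Delta\|_2^2-2\kappa\eta\|\Delta\|_1^2\\
&\ge\kappa\|\Delta\|_2^2-\tfrac34\lambda\|\Delta\|_1.
\end{aligned} \tag{S4}
$$

The last line uses $2\kappa\|\Delta\|_1\le1$ and $\eta\le\lambda/4$.

For the penalty, $|\theta^\star_j+\Delta_j|-|\theta^\star_j|$ equals $|\Delta_j|$ if $j\notin\partial i$, and is at least $-|\Delta_j|$ if $j\in\partial i$. By Cauchy–Schwarz,

$$
\|\theta^\star+\Delta\|_1-\|\theta^\star\|_1\ge\|\Delta\|_1-2\sqrt d\,\|\Delta\|_2. \tag{S5}
$$

Add $\lambda$ times (S5) to (S4). The left side is $F(\theta^\star+\Delta)-F(\theta^\star)\le0$, so

$$
\tfrac14\lambda\|\Delta\|_1\le2\lambda\sqrt d\,\|\Delta\|_2-\kappa\|\Delta\|_2^2. \tag{S6}
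$$

The right side is a quadratic in $\|\Delta\|_2$ with maximum $\lambda^2d/\kappa$. Hence $\|\Delta\|_1\le4\lambda d/\kappa<1$ by (S3). So no shrinking took place, and $\Delta=\hat\theta-\theta^\star$. The right side of (S6) is also nonnegative, which gives

$$
\|\hat\theta-\theta^\star\|_2\le2\lambda\sqrt d/\kappa=\tfrac12K_a\sqrt d\,e^{a\beta d}\,\eta.\qquad\square
$$

### S1.2 Proof of the structure learning theorem

*Proof of Theorems 3 and 1.* Under the hypothesis of Theorem 3, Theorem 2 applies and its error bound is less than $\alpha/2$. Then $|\hat J_{ij}|>\alpha/2$ on edges and $|\hat J_{ij}|<\alpha/2$ on non-edges, so $\hat E=E$. Theorem 1 follows because $d\max(d,\alpha^{-2})\le d^2\max(1,\alpha^{-2})$. $\square$

### S1.3 Concentration

*Proof of Proposition 1.* We first check that each variable $X$ averaged in (S2) satisfies

$$
\mathbb EX=0,\qquad\mathbb EX^2\le1,\qquad|\eta X|\le1. \tag{S7}
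$$

This is clear for $X=z_jz_k=\sigma^0_j\sigma^0_k$. For the gradient terms, write $y=\sigma^1_i$, so that $\theta^\star\cdot z=yh$. By (S1), $X$ is the product of $ye^{-yh}$ and $-\sigma_j^0(\cosh h)^{1-a}$. The second factor depends only on $\underline\sigma^0$ and has modulus at most $1$. The first has modulus at most $e^{\beta d}$, and (1) gives

$$
\mathbb E[ye^{-yh}\mid\underline\sigma^0]=\sum_{y=\pm1}\frac{y}{2\cosh h}=0,\qquad
\mathbb E[e^{-2yh}\mid\underline\sigma^0]=\sum_{y=\pm1}\frac{e^{-yh}}{2\cosh h}=1.
$$

This proves (S7).

Since $e^s\le1+s+s^2$ for $|s|\le1$, (S7) implies $\mathbb Ee^{\pm\eta X}\le1+\eta^2\le e^{\eta^2}$. By independence and Markov's inequality,

$$
\mathbb P(\pm\langle X\rangle>2\eta)\le e^{-2\eta^2m_i}\,e^{\eta^2m_i}=e^{-L}.
$$

There are at most $n^2$ variables and two signs, and $2n^2e^{-L}<\delta/n$. $\square$

## S2. Proofs for the applications

### S2.1 Magnetic fields

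Add a coordinate $j=0$ with $\sigma_0^0=1$, $z_0=\sigma^1_i$ and $\theta^\star_0=H_i^\star$. Again $\theta^\star\cdot z=\sigma_i^1h$, now with $|h|\le\beta d+H$. The new products $z_0z_k=\sigma_k^0$ are centered, and (S2) still involves at most $n^2$ variables. So Proposition 1 and (S4) hold with $\beta d+H$ in place of $\beta d$.

Coordinate $0$ changes the penalty by $0\ge-\lambda|\Delta_0|$, so in (S5) it counts as one more neighbor. The rest of the proof is unchanged, with $d+1$ in place of $d$. The proof bounds the whole set $\{F\le F(\theta^\star)\}$, so a minimizer exists on the event (S2) even though the field is unpenalized. $\square$

### S2.2 Proof of the bound (4)

Let $a=2$ and $w=e^{-2|h|}$. We claim that every $\Delta\in\mathbb R^{n-1}$ satisfies

$$
\mathbb E[w\,(\Delta\cdot z)^2]\ge e^{-4\beta}d^{-2}\|\Delta\|_2^2. \tag{S8}
$$

If $\partial i$ is empty, then $w=1$ and this is clear. Otherwise choose $k\in\partial i$ with $|\Delta_k|$ largest, and put $g=h-J^\star_{ik}\sigma_k^0$.

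Flip the spins of $\partial i\setminus\{k\}$ one at a time in a fixed order. Counting the initial one, this gives at most $d$ configurations, each uniformly distributed. Along them $g$ passes to $-g$ in steps of size at most $2\beta$, so one of them has $|g|\le\beta$. By the union bound, $\mathbb P(|g|\le\beta)\ge1/d$.

On this event $w\ge e^{-4\beta}$. The event depends only on the spins of $\partial i\setminus\{k\}$. Given those spins, $(\Delta\cdot z)^2=(\sum_j\Delta_j\sigma_j^0)^2$ has mean at least $\Delta_k^2+\sum_{j\notin\partial i}\Delta_j^2\ge\|\Delta\|_2^2/d$. This proves (S8).

The variables $f_2'(\theta^\star\cdot z)z_j$ and $wz_jz_l-\mathbb E[wz_jz_l]$, for $j\le l$, are centered, have variance at most $1$, and are bounded by $2$. There are at most $n^2$ of them, and (4) gives $\eta\le1/2$, so they satisfy (S7). As in Section S1.3, with probability at least $1-\delta/n$ all their averages are at most $2\eta$ in modulus.

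On this event, (S1) and (S8) bound the Taylor remainder for $\|\Delta\|_1\le1$ from below by

$$
\tfrac12e^{-2}\langle w\,(\Delta\cdot z)^2\rangle\ge\kappa'\|\Delta\|_2^2-\eta\|\Delta\|_1,\qquad\kappa'=\tfrac12e^{-2-4\beta}d^{-2}.
$$

So the final bound of (S4) holds with $\kappa'$ in place of $\kappa$, and therefore so does (S6). Since $4\lambda/\kappa'=K_2\,d^2e^{4\beta}\eta$, condition (4) gives $4\lambda d/\kappa'<1$ and $2\lambda\sqrt d/\kappa'<\alpha/2$. The first inequality rules out shrinking, and the second bounds the error. A union bound over the nodes gives $\hat E=E$ with probability at least $1-\delta$. $\square$
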